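\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{remark}[theorem]{\bf Remark}

\begin{document}
\title{\textsc{A Short Convergence Proof for Two-Step Q-learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two-step Q-learning adds a second transition, with a vanishing weight $\theta_n$, to the Q-learning target. Vijesh and Shreyas proved that it converges almost surely to the optimal Q-values by reducing the problem to a general stochastic approximation lemma. This paper gives a short direct proof whose only probabilistic input is the convergence of $L^2$-bounded martingales. The noise is measured at the fixed point and then cancelled exactly by adding the tail of its series to the error. What remains is a running average, which shows that the upper limit $D$ of the error satisfies $D\leq\beta D$, where $\beta<1$ is the discount factor. The same proof covers the smooth algorithm, allows any initial Q-vector, and requires of the weights only that $\theta_n\to0$.
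\end{abstract}

\section{Introduction}
A reinforcement learning agent has to find good decisions from observed transitions, without a model of its environment. Q-learning \cite{watkins} does this by moving one Q-value at a time towards a target built from a single transition. Vijesh and Shreyas \cite{tsql} introduced two-step Q-learning (TSQL), an off-policy method whose target also contains the next transition, multiplied by a weight $\theta_n$. They also studied a smooth version (S-TSQL), which uses the log-sum-exp (LSE) function in place of the maximum.

Their main result \cite[Theorem IV.2]{tsql} is that TSQL converges to the optimal Q-values with probability one (w.p.1). Its proof bounds the iterates by an infinite product, estimates the conditional mean and variance of the target, and then applies the lemma of Singh et al.\ \cite[Lemma 1]{singh}. Most of the difficulty lies in that lemma, which already implies the convergence of Q-learning.

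This manuscript proves the theorem without that lemma or any other stochastic approximation theorem. Probability is used once, to show that a series with bounded martingale increments converges. The rest takes place on a single sample path and turns on one identity, equation \eqref{eq:key}.

\subsection{Literature Review}
The lemma of \cite{singh} extends a theorem of Jaakkola, Jordan and Singh \cite{jjs}. The proof of that theorem splits the error into two processes, applies a stochastic approximation theorem to the noise, and uses a rescaling lemma. Tsitsiklis \cite{tsitsiklis} and Bertsekas and Tsitsiklis \cite[Section 4.3]{ndp} first prove that an averaged noise process tends to zero. They then restart it, together with a comparison sequence, at each stage of an induction over shrinking boxes. This scheme remains in use (for example, \cite{chang}). The theory in \cite{ndp} allows vanishing perturbations, so our weaker hypotheses can also be handled by it. The contribution claimed here is the proof.

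For one-step Q-learning, Regehr and Ayoub \cite{regehr} give an elementary proof that constructs the action-replay process of \cite{watkins} and quotes the Robbins--Monro theorem. The recent survey \cite{survey} starts, as we do, from martingale convergence, and uses an auxiliary lemma that passes from tails of the noise series to reweighted tails.

The closest earlier work is that of Szepesv\'ari and Littman \cite{szepesvari} and of Wainwright \cite{wainwright}, from which we take the idea of measuring the noise at the fixed point. In \cite{szepesvari}, the iterates are compared with a second stochastic process, whose convergence must be established separately, and a rescaling argument controls the difference. In \cite{wainwright}, synchronous iterates are sandwiched by means of three auxiliary sequences to obtain finite-time bounds.

Our other ingredients also have precedents. Boundedness by an invariant ball is Gosavi's argument for Q-learning \cite{gosavi}. Adding a sum of future noise terms to an iterate is the perturbed-state device of stochastic approximation \cite{kushner}. Splitting the noise, along a sample path, into a convergent series and a vanishing part is standard as well \cite{chen}, as is taking upper limits in a contraction inequality. Used together, these devices leave no need for a variance estimate of the target, an averaged noise process, a comparison sequence, rescaling, or an induction over stages.

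Section II sets up the notation and the martingale fact. Section III describes the algorithms, and Section IV contains the proof. Section V examines the hypotheses through two examples, and Section VI concludes.

\section{Preliminaries}
Consider a Markov decision process (MDP) with finite state space $S$, finite action space $A$, transition probabilities $p(j|i,a)$, rewards $|c(i,a,j)|\leq C_{\max}$, and discount factor $\beta\in[0,1)$. Write $X=S\times A$, and let $\|\cdot\|$ be the maximum norm. Let $f:\mathbb{R}^{A}\to\mathbb{R}$ be either of the functions
\begin{equation*}
f(q)=\max_{b\in A}q(b),\qquad
f(q)=\frac1N\log\sum_{b\in A}e^{Nq(b)},
\end{equation*}
where $N>0$. Both are monotone, and adding a constant to every entry of $q$ adds that constant to $f(q)$. Hence
\begin{equation}\label{eq:lip}
|f(q)-f(q')|\leq\|q-q'\|.
\end{equation}
By \eqref{eq:lip} and Banach's fixed point theorem, exactly one $\bar Q\in\mathbb{R}^X$ satisfies
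\begin{equation}\label{eq:bellman}
\bar Q(i,a)=\sum_{j\in S}p(j|i,a)\big(c(i,a,j)+\beta\bar V(j)\big)
\end{equation}
for all $(i,a)\in X$, where $\bar V(j)=f(\bar Q(j,\cdot))$. When $f$ is the maximum, $\bar Q$ is the optimal Q-vector $Q^*$. When $f$ is the LSE function, it is the fixed point of the smooth Bellman operator, denoted by $U$ in \cite{tsql}.

We use Doob's theorem that a martingale $(M_n)$ with $\sup_nE[M_n^2]<\infty$ converges w.p.1 to a finite limit \cite[Section 12.1]{williams}. The following standard consequence accommodates random step sizes.

\begin{lemma}\label{lem:series}
Let $(\mathcal F_n)$ be a filtration and $K$ a constant. Suppose that $w_n$ is $\mathcal F_{n+1}$-measurable, $|w_n|\leq K$ and $E[w_n|\mathcal F_n]=0$. If $\alpha_n$ is $\mathcal F_n$-measurable and $\sum_n\alpha_n^2<\infty$ w.p.1, then $\sum_n\alpha_nw_n$ converges w.p.1.
\end{lemma}
\begin{proof}
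For $\ell\in\mathbb N$, replace $\alpha_n$ by $0$ on the $\mathcal F_n$-measurable event $\{\sum_{k\leq n}\alpha_k^2>\ell\}$. The partial sums then form a martingale, with second moments at most $K^2\ell$ by orthogonality of the increments, so they converge w.p.1. On almost every path, some $\ell$ leaves the series unchanged.
\end{proof}

\section{The Two-Step Algorithms}
At iteration $n$, the behaviour policy takes action $a_n$ in state $s_n$ and reaches $s'_n$. It then takes action $a'_n$ and reaches $s''_n=s_{n+1}$. The two rewards are $c'_n=c(s_n,a_n,s'_n)$ and $c''_n=c(s'_n,a'_n,s''_n)$. Put $x_n=(s_n,a_n)$ and $V_n(j)=f(Q_n(j,\cdot))$. The target is
\begin{equation}\label{eq:target}
Y_n=c'_n+\beta V_n(s'_n)+\beta\theta_n\big(c''_n+\beta V_n(s''_n)\big),
\end{equation}
and the update rule is, for $x\in X$,
\begin{equation}\label{eq:update}
Q_{n+1}(x)=(1-\alpha_n(x))Q_n(x)+\alpha_n(x)Y_n.
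\end{equation}
Here $0\leq\alpha_n(x)\leq1$. Only the entry $x_n$ is updated, so $\alpha_n(x)=0$ for $x\neq x_n$. Taking $f$ to be the maximum gives TSQL, and taking it to be the LSE function gives S-TSQL.

As in \cite{tsql}, let $\mathcal F_n$ be the history up to and including the choice of $x_n$ and $\alpha_n$. Thus $s'_n$ is $\mathcal F_{n+1}$-measurable and
\begin{equation}\label{eq:markov}
P(s'_n=j\,|\,\mathcal F_n)=p(j|s_n,a_n).
\end{equation}

\noindent\textbf{Assumption 1:} The real sequence $\theta_n$ tends to zero.

\begin{remark}
In \cite{tsql} it is further assumed that $|\theta_n|\leq1$, that $|\theta_n|$ is decreasing, that $\sum_n\alpha_n|\theta_n|<\infty$, that $\|Q_0\|\leq C_{\max}/(1-\beta)$, and that the MDP is communicating. None of these conditions is used below.
\end{remark}

\section{Main Results and Convergence Analysis}
We begin with boundedness, which involves no probability.

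\begin{lemma}\label{lem:bounded}
Under Assumption 1, $\sup_n\|Q_n\|<\infty$ on every sample path.
\end{lemma}
\begin{proof}
Let $C=C_{\max}+|f(0)|$ and $\gamma\in(\beta,1)$. Choose $n_0$ with $|\theta_n|\leq\gamma-\beta$ for $n\geq n_0$. For such $n$, \eqref{eq:lip} and \eqref{eq:target} give
\begin{equation*}
|Y_n|\leq(1+|\theta_n|)(C+\beta\|Q_n\|)\leq2C+\gamma\|Q_n\|.
\end{equation*}
Let $B=\max\{\|Q_{n_0}\|,\,2C/(1-\gamma)\}$. If $n\geq n_0$ and $\|Q_n\|\leq B$, then $|Y_n|\leq B$, and so $\|Q_{n+1}\|\leq B$ by \eqref{eq:update}.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that Assumption 1 holds and that, for every $x\in X$,
\begin{equation}\label{eq:steps}
\sum_n\alpha_n(x)=\infty,\qquad\sum_n\alpha_n^2(x)<\infty\qquad\text{w.p.1}.
\end{equation}
Then, for any $Q_0$, the iterates \eqref{eq:update} converge to $\bar Q$ w.p.1. In particular, TSQL converges to $Q^*$ w.p.1.
\end{theorem}
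\begin{proof}
Write $Y_n=\bar Q(x_n)+w_n+g_n$, where
\begin{align*}
w_n&=c'_n+\beta\bar V(s'_n)-\bar Q(x_n),\\
g_n&=\beta\big(V_n(s'_n)-\bar V(s'_n)\big)+\beta\theta_n\big(c''_n+\beta V_n(s''_n)\big).
\end{align*}
The noise $w_n$ is a fixed function of $(x_n,s'_n)\in X\times S$, so it is bounded by a constant. Also $E[w_n|\mathcal F_n]=0$ by \eqref{eq:bellman} and \eqref{eq:markov}. By Lemma \ref{lem:series}, w.p.1 the series $\sum_n\alpha_n(x)w_n$ converges for every $x\in X$. Fix a path on which this and \eqref{eq:steps} hold, and let
\begin{equation*}
D=\limsup_{n\to\infty}\|Q_n-\bar Q\|.
\end{equation*}
By Lemma \ref{lem:bounded}, $D$ is finite and the second term of $g_n$ tends to zero. Hence \eqref{eq:lip} gives $\limsup_n|g_n|\leq\beta D$.

Fix $x\in X$, abbreviate $\alpha_n(x)$ to $\alpha_n$, and define
\begin{equation*}
r_n=\sum_{k\geq n}\alpha_kw_k,\qquad u_n=Q_n(x)-\bar Q(x)+r_n.
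\end{equation*}
Then $r_n\to0$. Since $\alpha_n=0$ unless $x=x_n$, \eqref{eq:update} reads
\begin{equation*}
Q_{n+1}(x)-\bar Q(x)=(1-\alpha_n)(u_n-r_n)+\alpha_n(w_n+g_n).
\end{equation*}
Adding $r_{n+1}=r_n-\alpha_nw_n$ cancels the noise:
\begin{equation}\label{eq:key}
u_{n+1}=(1-\alpha_n)u_n+\alpha_n(g_n+r_n).
\end{equation}
Let $L>\beta D$, and choose $m$ with $|g_n+r_n|\leq L$ for $n\geq m$. For these $n$, \eqref{eq:key} gives $|u_{n+1}|-L\leq(1-\alpha_n)(|u_n|-L)$, so
\begin{equation*}
|u_n|-L\leq|u_m|\prod_{k=m}^{n-1}(1-\alpha_k).
\end{equation*}
The product tends to zero because $1-\alpha_k\leq e^{-\alpha_k}$ and $\sum_k\alpha_k=\infty$. As $r_n\to0$, we obtain $\limsup_n|Q_n(x)-\bar Q(x)|\leq L$. This holds for every $L>\beta D$ and each of the finitely many $x$. Therefore $D\leq\beta D$, and so $D=0$.
\end{proof}

Choosing $f$ to be the LSE function yields \cite[Theorem IV.4]{tsql}, whose proof is omitted there.

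\begin{corollary}
Under Assumption 1 and \eqref{eq:steps}, S-TSQL converges w.p.1 to the fixed point of $U$, for any $Q_0$ and any $N>0$.
\end{corollary}

\begin{remark}
The proof takes no expectation of $Y_n$ or $Q_n$, and it never uses the law of the second transition. Since $r_n$ depends on the future, $u_n$ need not be adapted to $(\mathcal F_n)$. This causes no difficulty, because both are introduced after the sample path has been fixed.
\end{remark}

\section{Examples}
Both examples concern TSQL with all rewards equal to $1$, $\beta\in(0,1)$ and $Q_0=0$. Every entry of $Q^*$ is then $1/(1-\beta)$.

\subsection{Choice of the Weights}
Take one state, one action and $\alpha_n=1/(n+1)$. For $\theta_n=1/\log(n+3)$ the series $\sum_n\alpha_n|\theta_n|$ diverges, so the hypotheses of \cite{tsql} fail, while Theorem \ref{thm:main} still gives $Q_n\to Q^*$.

Assumption 1 itself cannot be omitted. For a constant weight $\theta\neq0$ we have $Y_n=(1+\beta\theta)(1+\beta Q_n)$. If $Q_n$ tended to $Q^*$, then $Y_n-Q_n$ would tend to $\beta\theta Q^*\neq0$. But then $Q_n=\sum_{k<n}\alpha_k(Y_k-Q_k)$ would diverge, a contradiction.

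\subsection{Counting the Step Sizes}
The sums in \eqref{eq:steps} count only the iterations at which $x$ is updated, so \eqref{eq:steps} includes the requirement that every pair be visited infinitely often. This is the convention of \cite{singh}, and it is implicit in the way \cite{tsql} applies that lemma.

The theorem is false if the other iterations are counted too. Take one action and the deterministic cycle $0\to1\to2\to0$, with $s_0=0$. Then $s_n\equiv2n\pmod3$, so each state occurs as $s_n$ infinitely often. Use the step size $0$ when $3$ divides $n$, and $1/(n+1)$ otherwise. These numbers have infinite sum and summable squares, yet the Q-value of state $0$ stays at $0$.

\section{Conclusion}
The almost sure convergence of two-step Q-learning and of its smooth version follows from an invariant ball, a convergent martingale series and the identity \eqref{eq:key}. The argument applies to every function $f$ satisfying \eqref{eq:lip}, and the choice $\theta_n=0$ gives a complete proof for asynchronous Q-learning. It is an asymptotic argument, and does not address how $\theta_n$ affects the bias after finitely many iterations.

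\end{document}
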